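# Generative compressed sensing in the worst measurement basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-adapted sampling recovers signals near the range of a ReLU network $G:\mathbb R^k\to\mathbb R^n$ of depth $d$ from about $kd\|\alpha\|_2^2$ rows of a unitary matrix, where $\alpha$ is the vector of local coherences. For a linear generator of rank $k$, $\|\alpha\|_2^2=k$ in every basis. We ask how unfavourable a basis can be for a given nonlinear generator. The answer is governed by the least trace $\kappa$ of an ellipsoid containing the unit secants of the range. Up to absolute constants, $\kappa$ is both the largest value of $\|\alpha\|_2^2$ and the number of rows needed for the restricted isometry property in the worst basis. Thus the factor $kd$ disappears there. A truncated trace $\kappa_m$ determines the worst-basis error of the best nonadaptive sampling scheme and decoder: beyond an initial sample size, the relative excess over the squared modelling error has order $\kappa_m/m$. For a Gaussian hidden layer of width $w$ with isometric output and fixed $k\ge3$, we find $\kappa\asymp w^{1-1/(k-1)}$ and excess error of order $m^{-1/(k-1)}$ for $m\le w$.

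## 1 Introduction

In generative compressed sensing, a signal $x_0\in\mathbb R^n$ is estimated from few linear measurements under the assumption that it lies near the range of a neural network [9]. We work with the networks of [7, 8], writing $\sigma(t)=\max\{t,0\}$.

**Definition 1.1 (Generative Network).** A $(k,d,n)$-generative network is a map $G(z)=W^{(d)}\sigma(\cdots\sigma(W^{(1)}z))$ from $\mathbb R^k$ to $\mathbb R^n$, with $2\le k\le n$ and all hidden widths between $k$ and $n$. We assume $G\not\equiv0$. Its range is $\mathcal V$, and its secant cone is $\mathcal T=\mathcal V-\mathcal V$.

The range is a union of $N$ polyhedral cones of dimension at most $k$, with $\log N\lesssim kd\log n$ [7, 8]. Hence $\mathcal V$ and $\mathcal T$ are closed, and $\mathcal T$ lies in a union of $N^2$ subspaces of dimension at most $2k$.

The available measurements are the rows $f_1^*,\dots,f_n^*$ of a unitary matrix $F$, such as the discrete Fourier transform (DFT).

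**Definition 1.2 (Sampled Matrix).** Draw $j_1,\dots,j_m$ independently from a probability vector $p$ on $[n]$. The *$p$-sampled matrix* $A$ has rows $(mp_{j_i})^{-1/2}f_{j_i}^*$.

**Definition 1.3 (Local Coherence and RIP).** Let $\mathcal T\ne\{0\}$ be a closed cone in $\mathbb R^n$. Put
$$\alpha_{\mathcal T}(\phi)=\max_{x\in\mathcal T\cap\mathbb S^{n-1}}|\langle\phi,x\rangle|.$$
The local coherences of $F$ are $\alpha_j=\alpha_{\mathcal T}(f_j)$. A matrix $A$ has the *restricted isometry property* (RIP) on $\mathcal T$ if $\frac23\|x\|_2\le\|Ax\|_2\le\frac43\|x\|_2$ for all $x\in\mathcal T$.

Berk, Brugiapaglia, Plan, Scott, Sheng and Yılmaz [8] take coherences with respect to the expansion $\Delta(\mathcal T)$, in which each convex piece of $\mathcal T$ is replaced by its span. They prove that $p_j\propto\alpha_j^2$ gives the RIP when $m\gtrsim\|\alpha\|_2^2\,kd\log(n/k)$.

Their theorem holds for every $F$, but leaves open how much the choice of $F$ matters. If $\mathcal T$ is a subspace, then $\|\alpha\|_2^2=\dim\mathcal T$ for all $F$, so adapting the sampling distribution compensates for any basis. For a nonlinear generator we ask:

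> *How large can $\|\alpha\|_2^2$ be, and how many measurements are needed in the worst basis, when the sampling is adapted as well as possible?*

Rotating the basis is equivalent to rotating the last layer of the network. The question therefore also asks what can be guaranteed for the DFT from the Euclidean geometry of the range alone. We answer it with the following quantities.

**Definition 1.4 (Envelope).** A real symmetric matrix $Y$ is an *envelope* of a nonempty bounded set $K$ if $xx^\top\preceq Y$ for all $x\in K$. Equivalently, $K$ lies in the image of the unit ball under $Y^{1/2}$. Set
$$\kappa_m(K)=\min\{\lambda_1(Y)+\dots+\lambda_m(Y):Y\text{ is an envelope of }K\}.$$
Let $\kappa(K)$ be the least trace of an envelope. For a cone, these notions refer to its unit vectors.

A nonzero cone has $1\le\kappa_m\le m$ and $\kappa_n=\kappa$. A $k$-dimensional subspace has $\kappa_m=\min\{k,m\}$.

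**Prior Work.** Coherence bounds for generative priors began with [7], which also shows that a Gaussian last layer is incoherent with a fixed basis. Nonuniform sampling was developed in [1, 8] and extended in [2, 4, 22, 23]. These sufficient conditions multiply a coherence term by a complexity term, of order $kd$ up to logarithms for ReLU networks. We show that no such factor is needed in the worst basis, and we prove matching lower bounds for each individual model. For a particular basis with $\|\alpha\|_2^2\ll\kappa$, the earlier bounds can be smaller than ours.

For subspaces, the optimal RIP and regression rates are due to [6] and [10]. Our RIP upper bound applies the stable-rank inequalities of [11, 25] to an envelope. Related sampling densities for ellipsoids appear in [17].

For symmetric sets, $\sqrt\kappa$ is the functional $\Gamma_2$ that Nikolov and Tang [21] study in differential privacy. They prove its triangle inequality and a dual formula. Our extremal basis draws on the duality [27] and the square-root measurement [14] of quantum state discrimination. In that setting, Kotowski and Oszmaniec [16] compare general and projective measurements with constant $0.02$. The case $m=n$ of Theorem 2.1(a) is a real, pure-state counterpart with constant $1/2$.

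Our decoder combines a small-ball argument in the spirit of [19] with a variant of the aggregation rules in [5, 12]. The exponent in Section 3 is that of halfspace discrepancy [3, 18], and our chaining follows [18, 20]. Its two-dimensional case is a form of the Rademacher–Menshov phenomenon. To our knowledge, the resulting characterizations of worst-basis sample complexity and error are new.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Eigenvalues of positive semidefinite matrices are in decreasing order and are padded with zeros. The map $\Pi_{\mathcal V}$ selects a nearest point of $\mathcal V$, and $x^\perp=x_0-\Pi_{\mathcal V}x_0$ is the modelling error. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless a dependence is indicated.

## 2 Main Results

The first theorem holds for every closed cone, so it covers both $\mathcal T$ and $\Delta(\mathcal T)$.

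**Theorem 2.1.** *Let $\mathcal T\ne\{0\}$ be a closed cone in $\mathbb R^n$, and let $Y$ be an envelope with trace $\kappa=\kappa(\mathcal T)$.*

*(a) For $m\le n$, the maximum over unitary $F$ of the sum of the $m$ largest $\alpha_j^2$ lies in $[\kappa_m/2,\kappa_m]$. In particular,*
$$\kappa/2\le\max_F\|\alpha\|_2^2\le\kappa .$$

*(b) Let $F$ be unitary, $p_j=f_j^*Yf_j/\kappa$ and $\varepsilon\in(0,1)$. If*
$$m\ge C\kappa\log(2\kappa/\varepsilon),$$
*then the $p$-sampled matrix has the RIP on $\mathcal T$ with probability at least $1-\varepsilon$. If $F$ is real, there is also a diagonal $\Lambda$ with at most $C\kappa$ nonzero entries such that $\Lambda F$ has the RIP on $\mathcal T$.*

*(c) There is a real orthogonal $F$ such that, whenever $\Lambda$ is diagonal and $\Lambda F$ has the RIP on $\mathcal T$, at least $\kappa/8$ entries of $\Lambda$ are nonzero.*

**Remark 2.1.** Suppose $\|Ax\|_2\ge\gamma\|x\|_2$ on $\mathcal V-\mathcal V$. Let $b=Ax_0+\xi$, and let $\hat v$ minimize $\|Av-b\|_2$ over $\mathcal V$. The triangle inequality gives $\gamma\|\hat v-\Pi_{\mathcal V}x_0\|_2\le2\|A\Pi_{\mathcal V}x_0-b\|_2$, and so
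$$\|\hat v-x_0\|_2\le\|x^\perp\|_2+\frac2\gamma\big(\|Ax^\perp\|_2+\|\xi\|_2\big).\tag{1}$$
With $\gamma=2/3$, part (b) yields the error bound of [8].

Part (c) concerns only the RIP. Our second theorem concerns all decoders. For signals outside the range, the experiments in [8] show a residual error caused by model mismatch. We measure how quickly that error level can be approached.

**Definition 2.1 (Excess Error).** A *procedure with $m$ measurements* draws a random set $\Omega\subseteq[n]$ with $|\Omega|\le m$, independently of the signal. It reads $(f_j^*x_0)_{j\in\Omega}$ and returns any $\hat x\in\mathbb R^n$. It may depend arbitrarily on $G$ and $F$. Let $\mathcal E_m(F)$ be the infimum of those $\epsilon\ge0$ for which some procedure satisfies
$$\mathbb P\left\{\|\hat x-x_0\|_2^2\le(1+\epsilon)\|x^\perp\|_2^2\right\}\ge\tfrac23\qquad\text{for every }x_0\in\mathbb R^n.\tag{2}$$
Put $\mathcal E_m=\sup_F\mathcal E_m(F)$.

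**Theorem 2.2.** *Fix a $(k,d,n)$-generative network with secant cone $\mathcal T$. Let $r$ be the least dimension of a subspace $E$ such that $\|\Pi_Ex\|_2\ge\|x\|_2/8$ on $\mathcal T$. If*
$$C\min\{\kappa\log(2\kappa),\ rkd\log n\}\le m\le n/6,\tag{3}$$
*then*
$$\frac{\kappa_m(\mathcal T)}{10\,m}\le\mathcal E_m\le C\,\frac{\kappa_m(\mathcal T)}m .$$
*The lower bound holds for every $m\le n/6$. Moreover, $\mathcal E_m\ge63$ whenever $m\le r/4$.*

**Remark 2.2.** The upper bound is attained by one least-squares fit, one linear correction and two projections onto $\mathcal V$. The output is the midpoint of two generated signals.

**Remark 2.3.** All the lower bounds are attained by a real orthogonal matrix $F_0$. Let $R$ be the real sine–cosine transform, and replace $W^{(d)}$ by $R^\top F_0W^{(d)}$. Measuring this rotated network with $R$ is the same as measuring the original with $F_0$. On real signals, a DFT row amounts to at most two rows of $R$. Hence the lower bounds hold for the DFT and the rotated network, with the number of rows halved.

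## 3 Rates for ReLU Networks

We first evaluate $\kappa_m$ for networks with one hidden layer. Define
$$\psi_2(q)=\log^2(2q),\qquad\psi_k(q)=q^{1-1/(k-1)}\quad(k\ge3).$$

**Theorem 3.1.** *Let $G(z)=Q\sigma(Wz)$ be a $(k,2,n)$-generative network of hidden width $w$. Fix $m$ and put $q=\min\{m,w\}$.*

*(a) If $\|G(z)-G(z')\|_2\ge\mu\|z-z'\|_2$ for all $z,z'$, where $\mu>0$, then*
$$\kappa_m(\mathcal T)\le C\mu^{-2}\|Q\|^2\|W\|_F^2\,\psi_k(q).$$

*(b) Suppose $Q^\top Q=I$, $w\ge Ck$, and $W$ has independent standard Gaussian entries. With probability at least $0.9$, we have $r\le k$ and*
$$c\,k^{-1/2}\psi_k(q)\le\kappa_m(\mathcal T)\le Ck\,\psi_k(q).$$

For the networks in (b), Theorems 2.1 and 2.2 give the following worst-basis orders, with constants depending only on $k$. The second row holds for $Ck^2\log n\le m\le\min\{w,n/6\}$.

| | $k=2$ | $k\ge3$ |
|---|---|---|
| $\Vert\alpha\Vert_2^2$, and rows needed for the RIP | $\log^2w$ | $w^{1-1/(k-1)}$ |
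| Excess error $\mathcal E_m$ | $(\log^2m)/m$ | $m^{-1/(k-1)}$ |

Since $\kappa_m\le m$, recovery within a constant factor of the modelling error takes $O(k^2\log n)$ measurements in every basis. For fixed $k\ge3$ and large enough width, a factor $1+\epsilon$ can require order $\epsilon^{-(k-1)}$ measurements. A linear generator needs only $O(k/\epsilon)$ [10].

**Remark 3.1.** These rates cannot be seen through the expansion $\Delta(\mathcal T)$. Let $g_i^\top$ be the $i$th row of $W$. In (b), two cells adjacent across $g_i^\perp$ have Jacobians differing by $Qe_ig_i^\top$, so $Qe_i\in\Delta(\mathcal T)$. In a basis containing the columns of $Q$, the coherences used in [8] therefore satisfy $\|\alpha\|_2^2=w$.

A smoothing last layer makes $\kappa$ small at any depth.

**Proposition 3.2.** *Fix arbitrary hidden layers of a $(k,d,n)$-generative network. Let $W^{(d)}=M\Gamma$, where $\Gamma$ is standard Gaussian and $M\in\mathbb R^{n\times n}$ has singular values $j^{-\beta}$, $j\in[n]$, with $\beta>1$. With probability at least $0.9$, $\kappa(\mathcal T)\le C_\beta\,kd\log n$.*

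For these networks, order $kd$ measurements suffice up to logarithms, even if the basis is chosen after seeing the weights. The bound of [8] is at least of order $k^2d$ as soon as one Jacobian has rank $k$.

## 4 Conclusion

The ellipsoids containing the unit secants of a generator determine its largest total coherence, its worst-basis RIP complexity and, in the range (3), its worst-basis excess error. Each characterization holds for the individual generator, with absolute constants.

Three questions remain. We have not determined the excess error between $m=r/4$ and the threshold in (3). We do not give an efficient algorithm for finding an optimal envelope from the weights. Finally, it would be interesting to evaluate $\kappa_m$ for deep Gaussian networks.

# Appendix

We collect the basic properties of envelopes, derive the main theorems from five lemmas, prove those lemmas, and then establish the rates of Section 3.

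## A1 Properties of Envelopes

Let $K,K'$ be nonempty bounded sets.

**(P1)** An envelope of $K$ is an envelope of the closed convex hull of $K\cup-K$, since an ellipsoid is closed, convex and symmetric.

**(P2)** $\kappa_m(MK)\le\|M\|^2\kappa_m(K)$ for every matrix $M$. Indeed, $MYM^\top$ is an envelope of $MK$, and $\lambda_j(MYM^\top)\le\|M\|^2\lambda_j(Y)$.

**(P3)** $\sqrt{\kappa_m(K+K')}\le\sqrt{\kappa_m(K)}+\sqrt{\kappa_m(K')}$. Indeed, $Y/t+Y'/(1-t)$ is an envelope of the sum for $0<t<1$. The sum of the $m$ largest eigenvalues is subadditive, and we optimize over $t$.

**(P4)** If $K$ lies in an $s$-dimensional subspace $E$ and its elements have norm at most $a$, then $\kappa_m(K)\le a^2\min\{m,s\}$. Use the envelope $a^2\Pi_E$.

**(P5)** For $K\subset\mathbb R^n$ and $m\le n$,
$$\kappa_m(K)=\min\{\operatorname{tr}Y+m\eta:\ Y\succeq0,\ \eta\ge0,\ xx^\top\preceq Y+\eta I\text{ for all }x\in K\}.$$
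The inequality $\le$ follows by using the envelope $Y+\eta I$. Conversely, for an envelope $Z$, take $\eta=\lambda_m(Z)$ and $Y=(Z-\eta I)_+$.

## A2 Proof of Theorem 2.1

Put $K=\mathcal T\cap\mathbb S^{n-1}$. For $m\le n$, define
$$\nu_m=\max\Big\{\sum_{i=1}^m\langle u_i,x_i\rangle^2:\ u_1,\dots,u_m\in\mathbb R^n\text{ orthonormal},\ x_1,\dots,x_m\in K\Big\}.$$
Both main lower bounds come from the next lemma, proved in Section A4.

**Lemma A2.1 (An Extremal Orthonormal System).** *We have $\nu_m\ge\kappa_m/2$. Moreover, there are orthonormal $u_1,\dots,u_m$, vectors $x_1,\dots,x_m\in K$ and a probability vector $\pi$ such that $\rho=\sum_i\pi_ix_ix_i^\top$ has range in $\operatorname{span}\{u_i\}$, and*
$$u_i^\top\rho u_i=\pi_i,\qquad\langle u_i,x_i\rangle^2=\nu_m\pi_i\qquad(i\in[m]).\tag{4}$$

*Part (a).* Every envelope $Z$ satisfies $\alpha_j^2\le f_j^*Zf_j$. Any $m$ of these diagonal entries sum to at most $\lambda_1(Z)+\dots+\lambda_m(Z)$. This gives the upper bound. For the lower bound, complete the system in Lemma A2.1 to a basis.

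*Part (c).* Apply Lemma A2.1 with $m=n$, and let $F$ have rows $u_j^\top$. Suppose $\Lambda F$ has the RIP. By (4),
$$|\Lambda_{jj}|^2\nu_n\pi_j\le\|\Lambda Fx_j\|_2^2\le\tfrac{16}9\qquad\text{for every }j.$$
Averaging the lower RIP inequality gives
$$\tfrac49\le\sum_i\pi_i\|\Lambda Fx_i\|_2^2=\sum_j|\Lambda_{jj}|^2\pi_j\le\frac{16}{9\nu_n}\,\#\{j:\Lambda_{jj}\ne0\}.$$
So there are at least $\nu_n/4\ge\kappa/8$ nonzero entries.

*Part (b).* Set $H=(Y(I+Y)^{-1})^{1/2}$. Since $\|Y\|\ge1$, we have $\frac12\le\|H^2\|\le1$. Also $H^2\preceq Y$. Every $x\in K$ lies in the range of $Y$ and satisfies $x^\top Y^+x\le1$. Hence $x=Hz$ with $\|z\|_2^2=x^\top(Y^++I)x\le2$. The inequality
$$\|HA^*AH-H^2\|\le\tfrac14\tag{5}$$
therefore implies $|\|Ax\|_2^2-1|\le\frac12$ on $K$, which gives the RIP.

We use the following form of [25, Theorem 7.3.1]. If $X_i$ are independent centred Hermitian matrices with $\|X_i\|\le a$ and $\sum\mathbb EX_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+a/3$,
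$$\mathbb P\Big\{\Big\|\sum X_i\Big\|\ge t\Big\}\le8\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+at/3}\Big).$$
Let $\xi_i=Hf_{j_i}/\sqrt{p_{j_i}}$. Then $\|\xi_i\|_2^2\le\kappa$. Also $\mathbb E\xi_i\xi_i^*=H^2$, because $p_j=0$ forces $Hf_j=0$. Take $X_i=(\xi_i\xi_i^*-H^2)/m$, $a=\kappa/m$ and $V=\kappa H^2/m$. For $m\ge C\kappa$, inequality (5) fails with probability at most $16\kappa e^{-cm/\kappa}$. This proves the first claim.

By [11, Section 4], if a real matrix $B$ has $\|B\|\le1$ and $\|B\|_F^2\le s$, where $s\ge1$, then some diagonal $\Lambda$ with at most $Cs$ nonzero entries satisfies $\|B^\top\Lambda^2B-B^\top B\|\le\frac14$. Taking $B=FH$ and $s=\kappa$ gives (5) for $A=\Lambda F$. ∎

## A3 Proof of Theorem 2.2

The four lemmas of this section are proved in Section A4. We begin with the lower bounds.

**Lemma A3.1 (The Cost of Omitting a Coherent Row).** *Suppose at least $4m$ rows of a real orthogonal $F$ have $\alpha_j^2\ge b>0$. If a procedure with $m$ measurements satisfies (2), then $(1+\epsilon)(1-b)\ge1$. In particular, $\epsilon\ge b$.*

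Let $m\le n/6$, and take the system of Lemma A2.1. Set $t_i=\lfloor5m\pi_i\rfloor$, so that $4m\le\sum t_i\le5m$.

For each $i$ with $t_i\ge1$, choose $t_i-1$ further unit vectors. As $n\ge6m$, all these vectors can be chosen orthogonal to each other and to $u_1,\dots,u_m$. The span of $u_i$ and its further vectors has an orthonormal basis whose members $f$ all satisfy $\langle f,u_i\rangle=t_i^{-1/2}$. Since $\pi_i>0$, we have $x_i\in\operatorname{span}\{u_1,\dots,u_m\}$. Thus
$$\langle f,x_i\rangle^2=\frac{\nu_m\pi_i}{t_i}\ge\frac{\nu_m}{5m}\ge\frac{\kappa_m}{10m}.$$
There are at least $4m$ such vectors $f$, and they are orthonormal. Completing them to a basis and applying Lemma A3.1 gives $\mathcal E_m\ge\kappa_m/(10m)$.

Next suppose $m\le r/4$. Given orthonormal $f_1,\dots,f_j$ with $0\le j<r$, the definition of $r$ provides a unit secant whose projection onto their span has norm below $1/8$. Let $f_{j+1}$ be its normalized orthogonal component. This constructs $r$ rows with $\alpha_j^2\ge63/64$, and Lemma A3.1 gives $\mathcal E_m\ge63$.

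For the upper bound, fix any unitary $F$. The procedure has three steps.

**Lemma A3.2 (A Preliminary Estimate).** *If $m\ge C\min\{\kappa\log(2\kappa),rkd\log n\}$, there is a procedure with $m$ measurements whose output $\hat v$ satisfies $\|\hat v-x_0\|_2\le C\|x^\perp\|_2$ with probability at least $5/6$, for each $x_0$.*

**Lemma A3.3 (Linear Estimation in the Coherence Seminorm).** *For $m\le n$, there is a random linear map $L:\mathbb R^n\to\mathbb R^n$, reading at most $m$ coefficients in the basis $F$, such that*
$$\mathbb E\,\alpha_{\mathcal T}(Lx-x)^2\le\frac{\kappa_m}m\|x\|_2^2\qquad\text{for every }x\in\mathbb R^n.$$

**Lemma A3.4 (Averaging Two Projections).** *For $y\in\mathbb R^n$, put*
$$v_1=\Pi_{\mathcal V}y,\qquad v_2=\Pi_{\mathcal V}\big(\tfrac32y-\tfrac12v_1\big),\qquad\hat x=\tfrac12(v_1+v_2).$$
*Then every $x_0\in\mathbb R^n$ satisfies $\|\hat x-x_0\|_2^2\le\|x^\perp\|_2^2+9\,\alpha_{\mathcal T}(y-x_0)^2$.*

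Use independent batches of $m'=\lfloor m/2\rfloor$ measurements for Lemmas A3.2 and A3.3. Both batches are drawn in advance. The vector
$$y=\hat v+L(x_0-\hat v)$$
can be computed from the measurements. Conditionally on the first batch, Markov's inequality gives, with probability at least $5/6$,
$$\alpha_{\mathcal T}(y-x_0)^2\le\frac{6\kappa_{m'}}{m'}\|x_0-\hat v\|_2^2 .$$
Since $\kappa_{m'}\le\kappa_m$, we have $\alpha_{\mathcal T}(y-x_0)^2\le C(\kappa_m/m)\|x^\perp\|_2^2$ with total probability at least $2/3$. Lemma A3.4 completes the proof. ∎

## A4 Proof of the Lemmas

**Proof of Lemma A2.1.** Let $X$ have columns $a_1x_1,\dots,a_mx_m$, where $a_i\in\mathbb R$ and $x_i\in K$. Write its polar decomposition as $X=U(X^\top X)^{1/2}$, where $U$ has orthonormal columns $u_i$. Then
$$\|X\|_*=\sum_ia_i\langle u_i,x_i\rangle\le\|a\|_2\Big(\sum_i\langle u_i,x_i\rangle^2\Big)^{1/2}\le\sqrt{\nu_m}\,\|X\|_F.\tag{6}$$

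*Step 1: $\nu_m\ge\kappa_m/2$.* Fix a finite nonempty $K'\subseteq K$. Write $\kappa'=\kappa_m(K')$, let $(Y,\eta)$ be optimal in (P5) for $K'$, and put $Z=Y+\eta I$. This semidefinite program is strictly feasible. By strong duality, there are matrices $M_x\succeq0$, $x\in K'$, such that
$$P:=\sum_xM_x\preceq I,\qquad\operatorname{tr}P\le m,\qquad\sum_xx^\top M_xx=\kappa'.$$
Equality must hold throughout the chain
$$\kappa'=\sum_xx^\top M_xx\le\operatorname{tr}(ZP)\le\operatorname{tr}Y+m\eta=\kappa'.$$
Hence $\operatorname{tr}(ZP)=\kappa'$ and $(Z-xx^\top)M_x=0$. Each $\phi$ in the range of $M_x$ therefore satisfies
$$Z\phi=\langle x,\phi\rangle x,\qquad\|Z\phi\|_2^2=\phi^\top Z\phi.\tag{7}$$

The spectral decompositions of the $M_x$ give $P/m=\sum_s\theta_s\phi_s\phi_s^\top$, where $\theta_s>0$, $\sum\theta_s\le1$, and each unit vector $\phi_s$ satisfies (7) for some $x\in K'$. Let $\Phi$ have $m$ independent columns, each equal to $\phi_s$ with probability $\theta_s$ and to zero with the remaining probability. For $B=\Phi\Phi^\top$,
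$$\mathbb EB=P,\qquad\mathbb EB^2=P+(1-1/m)P^2\preceq2P.$$
For $t\ge0$ we have $\sqrt t\ge(6t-t^2)/(4\sqrt2)$. Indeed, the substitution $t=2s^2$ reduces this to $s(s-1)^2(s+2)\ge0$. Consequently $\mathbb EB^{1/2}\succeq P/\sqrt2$.

By (7), inequality (6) applies to $X=Z\Phi$, and $\mathbb E\|Z\Phi\|_F^2=\operatorname{tr}(ZP)=\kappa'$. Also $\|Z\Phi\|_*=\|ZB^{1/2}\|_*\ge\operatorname{tr}(ZB^{1/2})$. Thus
$$\frac{\kappa'}{\sqrt2}\le\mathbb E\|Z\Phi\|_*\le\sqrt{\nu_m\kappa'},$$
and $\kappa'\le2\nu_m$.

The compact sets $\{Z\succeq xx^\top:\sum_{j\le m}\lambda_j(Z)\le2\nu_m\}$, indexed by $x\in K$, therefore have the finite intersection property. A common element shows that $\kappa_m(K)\le2\nu_m$.

*Step 2: the identities (4).* Take $u_i',x_i$ attaining $\nu_m$, and put $a_i=\langle u_i',x_i\rangle/\sqrt{\nu_m}$. The corresponding $X$ has $\|X\|_F=1$ and
$$\|X\|_*\ge\sum_ia_i\langle u_i',x_i\rangle=\sqrt{\nu_m}.$$
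So equality holds throughout (6), which forces $\langle u_i,x_i\rangle=\sqrt{\nu_m}\,a_i$. Set $\pi_i=a_i^2$. Then $\rho=XX^\top$ has range in that of $U$, and $U^\top\rho U=X^\top X$ has diagonal $\pi$. ∎

**Proof of Lemma A3.1.** One of the $4m$ rows, say row $j$, has $\mathbb P\{j\in\Omega\}\le1/4$. Since $\mathcal V$ is a cone, there are $v,v'\in\mathcal V$ such that $h=(v-v')/2$ satisfies $\|h\|_2=\alpha_j$ and $\langle f_j,h\rangle=\alpha_j^2$. Consider
$$x_\pm=\tfrac12(v+v')\pm f_j.$$
Both signals have squared distance at most $\|f_j-h\|_2^2=1-\alpha_j^2\le1-b$ from $\mathcal V$.

Run the procedure on both signals with the same randomness. With probability at least $\frac13-\frac14>0$, both runs succeed and $j\notin\Omega$. The two outputs then coincide. As $\|x_+-x_-\|_2=2$, one of the errors is at least $1$. ∎

**Proof of Lemma A3.2.** Every sampled matrix satisfies $\mathbb E\|Ax^\perp\|_2^2\le\|x^\perp\|_2^2$. By (1) and Markov's inequality, it suffices to choose $p$ so that $\|Ax\|_2\ge1/32$ on $K$ with probability at least $0.9$. If $m\ge C\kappa\log(2\kappa)$, Theorem 2.1(b) does this.

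Otherwise $m\ge Crkd\log n$. Let $E$ attain $r$, and set $p_j=f_j^*\Pi_Ef_j/r$. Fix $x\in K$ and put $\bar x=\Pi_Ex/\|\Pi_Ex\|_2$, $a_j=|f_j^*x|$ and $b_j=|f_j^*\bar x|$. Then $b_j^2\le rp_j$. Since $\sum_j\max\{a_j,b_j\}^2\le2$, Cauchy–Schwarz gives
$$\tfrac18\le\langle x,\bar x\rangle\le\sum_ja_jb_j\le\sqrt2\Big(\sum_j\min\{a_j,b_j\}^2\Big)^{1/2}.$$
The independent variables $\min\{a_{j_i}^2/p_{j_i},r\}$ thus lie in $[0,r]$ and have mean $\sum_j\min\{a_j^2,rp_j\}\ge1/128$. Their average is at most $\|Ax\|_2^2$. The multiplicative Chernoff bound gives
$$\mathbb P\{\|Ax\|_2<1/16\}\le e^{-m/(1024r)}.$$

As $\mathbb E\|A\|_F^2\le n$, we have $\|A\|\le\sqrt{20n}$ with probability at least $0.95$. The set $K$ contains a net of radius $1/(32\sqrt{20n})$ and size at most $N^2(C\sqrt n)^{2k}\le e^{Ckd\log n}$. By a union bound, $\|Ax\|_2\ge1/16$ on this net with probability at least $0.95$. The two events together give the required bound on $K$. ∎

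**Proof of Lemma A3.3.** Let $(Y,\eta)$ be optimal in (P5), and put $Z=Y+\eta I$. Then $\alpha_{\mathcal T}(\phi)\le\|Z^{1/2}\phi\|_2$ for all $\phi$. If $Y=0$, take $L=0$.

Otherwise put $M=YZ^+$. Diagonalizing $Y$ shows that
$$(I-M)Z(I-M)\preceq\eta I,\qquad MZM\preceq Y.$$
Let $A$ be sampled with $p_j=f_j^*Yf_j/\operatorname{tr}Y$, and set $Lx=\operatorname{Re}(MA^*Ax)$. Since $p_j=0$ forces $Mf_j=0$, we have $\mathbb EMA^*A=M$. Taking real parts cannot increase $\|Z^{1/2}\cdot\|_2$. Splitting the error into bias and variance gives
$$\begin{aligned}\mathbb E\|Z^{1/2}(Lx-x)\|_2^2&\le\|Z^{1/2}(I-M)x\|_2^2+\frac1m\sum_{j:p_j>0}\frac{f_j^*MZMf_j}{p_j}|f_j^*x|^2\\&\le\Big(\eta+\frac{\operatorname{tr}Y}m\Big)\|x\|_2^2=\frac{\kappa_m}m\|x\|_2^2.\end{aligned}$$
∎

**Proof of Lemma A3.4.** Put $v^*=\Pi_{\mathcal V}x_0$, $\zeta=\alpha_{\mathcal T}(y-x_0)$, $a=\|v_1-v^*\|_2$ and $b=\|v_2-v_1\|_2$. For $v\in\mathcal V$, expanding the squares and using $v-v^*\in\mathcal T$ gives
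$$\|x_0-v\|_2^2-\|x^\perp\|_2^2\le\|y-v\|_2^2-\|y-v^*\|_2^2+2\zeta\|v-v^*\|_2.\tag{8}$$
For $v=v_1$, the right side is at most $2\zeta a$.

Completing the square shows that $v_2$ minimizes $\|y-v\|_2^2-\frac13\|v-v_1\|_2^2$ over $\mathcal V$. Comparing with $v^*$, we see that for $v=v_2$ the right side of (8) is at most $\frac13(b^2-a^2)+2\zeta(a+b)$. By the parallelogram identity,
$$\begin{aligned}\|x_0-\hat x\|_2^2-\|x^\perp\|_2^2&\le\tfrac16(b^2-a^2)+\zeta(2a+b)-\tfrac14b^2\\&=\big(2\zeta a-\tfrac16a^2\big)+\big(\zeta b-\tfrac1{12}b^2\big)\le6\zeta^2+3\zeta^2.\end{aligned}$$
∎

## A5 Proof of Theorem 3.1

Let $I(z)=\{i\in[w]:\langle g_i,z\rangle>0\}$, and let $P_I$ be the coordinate projection onto $I$. With $z_t=z+t(z'-z)$,
$$\sigma(Wz')-\sigma(Wz)=\int_0^1P_{I(z_t)}W(z'-z)\,dt.\tag{9}$$

### Part (a)

Let $K_0=\{P_{I(z)}Wu:\langle z,e_k\rangle\ne0,\ \|u\|_2\le1\}$. By (9) and continuity, $\mathcal T\cap\mathbb S^{n-1}\subseteq\mu^{-1}Q\,\overline{\operatorname{conv}}K_0$. By (P1) and (P2), it suffices to show that $\kappa_m(K_0)\lesssim\|W\|_F^2\psi_k(q)$.

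Give $i\in[w]$ probability mass $\|g_i\|_2^2/\|W\|_F^2$, and measure the distance between two sets by the mass of their symmetric difference. Sets at distance at most $\delta$ satisfy $\|(P_I-P_{I'})Wu\|_2^2\le\delta\|W\|_F^2$ for $\|u\|_2\le1$.

Each of the two families $\{I(z):\langle z,e_k\rangle=\pm1\}$ consists of the positivity sets of an affine function space of dimension at most $k-1$. It therefore has VC dimension at most $k-1$ [13, Section 4.2]. By [15], a family of VC dimension at most $D$ has a $\delta$-net of size at most $e(D+1)(2e/\delta)^D$ under every probability measure, for $0<\delta\le1$. So the union of our two families has $2^{-s}$-nets $\mathcal I_s$, $s\ge0$, with
$$k|\mathcal I_s|\le(C_02^s)^{k-1}$$
for an absolute constant $C_0\ge1$.

If $q<C_0^{k-1}$, then (P4) gives $\kappa_m(K_0)\le q\|W\|_F^2\lesssim\psi_k(q)\|W\|_F^2$. Otherwise let $t\ge0$ be the largest integer with $(C_02^t)^{k-1}\le q$. Approximating $I=I(z)$ by $I_s\in\mathcal I_s$, write
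$$P_IWu=P_{I_0}Wu+\sum_{s=1}^t(P_{I_s}-P_{I_{s-1}})Wu+(P_I-P_{I_t})Wu.$$
For $0\le s\le t$, the term with index $s$ has squared norm at most $3\cdot2^{-s}\|W\|_F^2$. It lies in a subspace, independent of $I$ and $u$, of dimension at most $2q\,2^{-(t-s)(k-1)}$. The last term lies in $\mathbb R^w$ and has squared norm at most $2^{-t}\|W\|_F^2$. By (P3) and (P4),
$$\sqrt{\kappa_m(K_0)}\le\|W\|_F\sqrt{q2^{-t}}\Big(1+\sqrt6\sum_{s=0}^t2^{-(t-s)(k-2)/2}\Big).$$
Here $2^{-t}\le2C_0q^{-1/(k-1)}$. The sum is bounded by an absolute constant for $k\ge3$, and equals $t+1\lesssim\log(2q)$ for $k=2$. This proves (a).

### Part (b): upper bounds

For $w\ge Ck$, the following hold together with probability at least $0.95$:

1. $\|W\|\le2\sqrt w$.
2. At least $w/10$ indices satisfy $W_{i1}\ge1$.
3. For all $z\ne0$ and unit $u$, at least $w/4$ indices satisfy $\langle g_i,z\rangle>0$ and $|\langle g_i,u\rangle|\ge\frac12$.

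The first two are standard Gaussian and binomial estimates. The sets in the third have Gaussian measure greater than $0.3$, by symmetry, and form a class of VC dimension $O(k)$. The expected uniform deviation of their empirical measures is $O(\sqrt{k/w})$ [26, Section 8.3], so Markov's inequality applies. We work on this event.

Let $u=z'-z$ be a unit vector and $h=\sigma(Wz')-\sigma(Wz)$. By (9) and item 3, $\langle h,Wu\rangle\ge w/16$. Also $\|h\|_2^2\le\langle h,Wu\rangle$, because $\sigma$ is nondecreasing and $1$-Lipschitz. Using item 1,
$$\|h\|_2\ge\frac{\sqrt w}{32},\qquad\frac{\langle h,Wu\rangle^2}{\|h\|_2^2\|Wu\|_2^2}\ge\frac1{64}.$$
By homogeneity, the second inequality shows that the range of $QW$ is admissible in the definition of $r$. Hence $r\le k$. The first inequality lets us apply (a) with $\mu=\sqrt w/32$ and $\|W\|_F^2\le4kw$.

### Part (b): lower bound

Put $t_z=P_{I(z)}We_1$, and let $K_1$ be the set of $t_z$ for which $Wz$ has no zero entry. For such $z$ and small $\delta>0$, $G(z+\delta e_1)-G(z)=\delta Qt_z$. Thus $Qt_z\in\mathcal T$. Since $\|t_z\|_2\le2\sqrt w$, (P1) and (P2) give
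$$\kappa_m(K_1)\le4w\,\kappa_m(\mathcal T).\tag{10}$$

*The case $k=2$.* Order the rows with $W_{i1}\ge1$ by angle. They lie in an open half-plane and almost surely have distinct angles. Every initial segment of this list is therefore cut out by some $I(z)$ with $t_z\in K_1$.

Let $s=\min\{m,\lfloor w/10\rfloor\}$ and $b=\lfloor w/(10s)\rfloor$, so that $bs\ge w/20$. Divide the first $bs$ of these rows into consecutive blocks $B_1,\dots,B_s$ of size $b$. The map
$$x\longmapsto\Big(b^{-1/2}\sum_{i\in B_a}x_i/W_{i1}\Big)_{a\in[s]}$$
is a contraction. The image of $K_1$ contains the columns of $\sqrt b\,T$, where $T$ is the $s\times s$ upper triangular matrix of ones.

The singular values of $T$ are $\big(2\sin\frac{(2j-1)\pi}{4s+2}\big)^{-1}\ge s/(\pi j)$, $j\in[s]$. So $\|T\|_*\ge(s/\pi)\log(s+1)$. On the other hand, let $Y$ be an envelope of the columns of $T$, and let $u_i$ be the columns of its orthogonal polar factor. Then
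$$\|T\|_*=\sum_i\langle u_i,Te_i\rangle\le\sum_i(u_i^\top Yu_i)^{1/2}\le\sqrt{s\operatorname{tr}Y}.$$
Since $s\le m$, (P2) gives $\kappa_m(K_1)\ge\pi^{-2}bs\log^2(s+1)\gtrsim w\log^2(2q)$. Now apply (10).

*The case $k\ge3$.* Use the uniform probability measure on $\mathbb S^{k-1}$. Let $Z_l$ be the reproducing kernel of the spherical harmonics of degree $l$. The dimension of that space is
$$N_l=Z_l(\omega,\omega)=\frac{2l+k-2}{l+k-2}\binom{l+k-2}l.$$
The integral operator with kernel $\mathbf 1\{\langle\omega,z\rangle>0\}$ acts on degree $l$ as multiplication by a number $\gamma_l$. By [24], $\gamma_l=0$ for even $l\ge2$, and
$$|\gamma_l|=\frac{\Gamma(k/2)\Gamma(l/2)}{2\pi\Gamma((l+k)/2)}\qquad(l\text{ odd}).$$
These values decrease along odd $l$. For odd $l$, the duplication formula gives
$$\gamma_l^2N_l=\frac{2l+k-2}{8\pi^{3/2}}\cdot\frac{\Gamma(\frac k2)}{\Gamma(\frac{k-1}2)}\cdot\frac{\Gamma(\frac l2)^2}{\Gamma(\frac{l+1}2)\Gamma(\frac{l+2}2)}\cdot\frac{\Gamma(\frac{l+k-2}2)\Gamma(\frac{l+k-1}2)}{\Gamma(\frac{l+k}2)^2}.$$
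As $\Gamma(x+\frac12)\asymp\sqrt x\,\Gamma(x)$ for $x\ge\frac12$, we get $\gamma_l^2N_l\asymp\sqrt k/l^2$ for odd $l\ge k$.

Let $\ell$ be the least odd integer with $\ell\ge kq^{1/(k-1)}$, and set $\tau=\sum_{l\ge\ell}\gamma_l^2N_l$. Then $\tau\asymp\sqrt k/\ell\asymp\ell N_\ell\gamma_\ell^2$. Moreover, $\ell N_\ell\ge(\ell/k)^{k-1}\ge q$. Therefore
$$\tau\asymp k^{-1/2}q^{-1/(k-1)},\qquad\sum_{l\ge\ell}\gamma_l^4N_l\le\gamma_\ell^2\tau\lesssim\tau^2/q.\tag{11}$$

Put $\omega_i=g_i/\|g_i\|_2$ and $\rho=\int t_zt_z^\top dz$. By Parseval's identity,
$$\rho_{ii'}=W_{i1}W_{i'1}\sum_{l\ge0}\gamma_l^2Z_l(\omega_i,\omega_{i'}).$$
Let $R$ be the part with $l\ge\ell$. Then $0\preceq R\preceq\rho$, and item 2 gives $\operatorname{tr}R=\tau\|We_1\|_2^2\ge\tau w/10$.

We now take expectations over $W$, without conditioning on items 1–3. Diagonal entries have $\mathbb ER_{ii}^2=3\tau^2$. For $i\ne i'$, use $W_{i1}^2W_{i'1}^2\le\frac12(W_{i1}^4+W_{i'1}^4)$, and in each term integrate first over the other row. Orthogonality of harmonics gives $\mathbb ER_{ii'}^2\le3\sum_{l\ge\ell}\gamma_l^4N_l$. By (11) and $q\le w$,
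$$\mathbb E\|R\|_F^2\lesssim w^2\tau^2/q.$$
So $\|R\|_F\le Cw\tau/\sqrt q$, outside a further event of probability $0.05$. For $s=\lfloor cq\rfloor$ with $c$ small enough,
$$\sum_{j>s}\lambda_j(\rho)\ge\sum_{j>s}\lambda_j(R)\ge\operatorname{tr}R-\sqrt s\,\|R\|_F\ge\tau w/20.$$

Let $Y$ be an envelope of $K_1$, and let $P$ project onto the orthogonal complement of its first $s$ eigenvectors. Then $\|Pt_z\|_2^2\le\lambda_{s+1}(Y)$ for almost every $z$. Averaging gives $\lambda_{s+1}(Y)\ge\operatorname{tr}(P\rho)\ge\tau w/20$. Hence $\kappa_m(K_1)\ge s\tau w/20$.

If $s\ge1$, then (10) and (11) give $\kappa_m(\mathcal T)\gtrsim k^{-1/2}\psi_k(q)$. If $s=0$, then $q\lesssim1$, and the same bound follows from $\kappa_m(\mathcal T)\ge1$. ∎

## A6 Proof of Proposition 3.2

By rotation invariance of $\Gamma$ and of $\kappa$, we may assume $M=\operatorname{diag}(j^{-\beta})$. Let $b=\lceil Ckd\log n\rceil$ with $C$ large. If $b\ge n$, the claim follows from $\kappa\le n$. Otherwise, partition $[n]$ into $B_0=[b]$ and $B_s=(2^{s-1}b,2^sb]\cap[n]$ for $s\ge1$.

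The differences $h$ of outputs of the last hidden layer lie in a union of $e^{O(kd\log n)}$ subspaces of dimension at most $2k$. These subspaces do not depend on $\Gamma$.

A standard Gaussian $a\times a'$ matrix maps all unit vectors to vectors whose norms are within $\sqrt{a'}+t$ of $\sqrt a$, with probability at least $1-2e^{-ct^2}$ [26, Section 7.3]. A union bound over the subspaces and blocks shows that, with probability at least $0.9$, all such $h$ satisfy
$$\|P_{B_0}\Gamma h\|_2\ge\tfrac12\sqrt b\,\|h\|_2,\qquad\|P_{B_s}\Gamma h\|_2\le2\sqrt{2^sb}\,\|h\|_2\quad(s\ge1).$$
For a unit secant $x=M\Gamma h$, the first inequality gives $\|h\|_2\le2b^{\beta-1/2}$. The second then gives $\|P_{B_s}x\|_2\le2^{\beta+2}2^{s(1/2-\beta)}$. By (P3) and (P4),
$$\sqrt{\kappa(\mathcal T)}\le\sqrt b\,\Big(1+2^{\beta+2}\sum_{s\ge1}2^{s(1-\beta)}\Big).$$
The series converges because $\beta>1$. ∎
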